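# On composite systems at low temperature: weak Gaussian dense couplings dominate sparse ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite systems of $N$ Ising spins, in which dense Gaussian couplings of variance $\tilde J/N$ are added to a sparse Hamiltonian, are analysed rigorously at low temperature $T$, with $N\to\infty$ taken first. The sparse part is arbitrary, provided that degrees and interaction strengths around a typical site stay finite. For every $\tilde J>0$, below a system-dependent temperature, we prove that the entropy per spin lies between $cT^2/\tilde J$ and $CT^2/\tilde J$. For small $h\ge CT$, the fraction of local fields of size at most $h$ lies between $ch^2/\tilde J$ and $Ch^2/\tilde J$. The constants $c$ and $C$ are absolute, so the sparse part does not enter the bounds. Under the standard vanishing perturbation, replica symmetry is broken at every small overlap distance down to order $T^2/\tilde J$, and nearby states differ mostly by isolated spins.

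## 1. Introduction

Mean field models of disordered spins underlie much of what is understood about glasses, codes and hard optimisation problems. Their behaviour near zero temperature is of particular interest, since it records how many low lying excitations a system has and what they look like.

Dense and sparse models differ sharply in this respect. For the fully connected Sherrington–Kirkpatrick (SK) model [1], Thouless, Anderson and Palmer [2] predicted an entropy proportional to $T^2$. They also predicted a density of local fields vanishing linearly at the origin, the *pseudogap* (see also [3]). In the Parisi solution these laws accompany an overlap distribution function proportional to $T/\sqrt{1-q}$ [4,5], and Pankov [6] computed the coefficients from a scaling ansatz.

Sparse models obey no common law. The zero-field Viana–Bray model [7] retains positive entropy at $T=0$, a lattice ferromagnet has exponentially small entropy, and excitations of a lattice spin glass may involve large clusters.

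Raymond and Saad [8,9] studied composite systems with both kinds of coupling. One motivation was a device whose designed interactions are disturbed by a weak all-to-all network. They analysed the high temperature transitions, followed the replica symmetric solution numerically, and observed that order induced by the dense part tends to prevail. They left the low temperature limit as an open question.

We show that in this limit the dense part prevails in a strong sense. However weak it is, and whatever sparse system satisfying condition (2) below it is added to, its variance alone fixes the entropy and the pseudogap up to absolute constants. Diluted ferromagnets and spin glasses, the Edwards–Anderson model in any dimension, and random satisfiability are all covered. The mechanism is that a spin pays a price for remaining undecided between nearby states. The price is least for an isolated spin, and each further spin tied to it costs an additional power of the distance between the states. A similar independence of microscopic detail has been argued heuristically for the Coulomb gap [10,11].

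Rigorous results on low temperature replica symmetry breaking in dense models [12–14] analyse the single-site Parisi functional, which does not describe interacting sparse spins. The Mézard–Parisi formula was recently proved for a class of diluted models [15,16], but many systems treated here lie outside that class. We use no formula for the free energy. Our starting point is Panchenko's ultrametricity and hierarchical exchangeability theory [17–19], with the representation of Austin and Panchenko [20]. The use of many equidistant replicas in Proposition 4 follows an idea of Subag, developed in [21]. The main new steps are a comparison between an arbitrary cluster and a free spin (Lemma 6) and the resulting decoupling of the sparse network (Proposition 9).

Section 2 defines the model and states the results, and section 3 gives a cavity description of one site and its neighbours. Section 4 compares this site with a free spin. Section 5 contains the low temperature analysis, and section 6 concludes. Three supporting calculations are placed in appendices.

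## 2. The model

For $\sigma\in\{\pm1\}^N$ let
$$-\mathcal H(\sigma)=H_S(\sigma)+H_D(\sigma)+\tfrac12NJ_0\,\bar m(\sigma)^2,\tag{1}$$
where
$$H_S=\sum_{A}J_A\prod_{j\in A}\sigma_j,\qquad H_D=\sqrt{\tilde J/N}\sum_{i<j}g_{ij}\sigma_i\sigma_j,\qquad \bar m=\frac1N\sum_i b_i\sigma_i .$$
The $g_{ij}$ are independent standard Gaussians, $\tilde J>0$, $J_0\in\mathbb R$, and $b_i=\pm1$ is an arbitrary alignment. The sum in $H_S$ runs over sets of sites, so it includes external fields and multi-spin terms. The $J_A$ and $b_i$ are deterministic and may depend on $N$. If they are random and independent of $g$, we condition on them.

### 2.1. Definition of the ensemble

Let $\Lambda_i$ consist of $i$ and the sites sharing a non-zero $J_A$ with it, and let $\partial i=\Lambda_i\setminus\{i\}$. Put
$$K_i=|J_0|+\max_{j\in\Lambda_i}\Big(|\Lambda_j|+\sum_{A\ni j}|J_A|\Big).$$
Our only assumption on the sparse part is
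$$\chi(K):=\limsup_{N\to\infty}\frac1N\#\{i:K_i>K\}\longrightarrow0\qquad(K\to\infty).\tag{2}$$
This holds for the Erdős–Rényi ensemble of [8], with any mean connectivity and any coupling and field distributions. It also holds for lattices with independent, identically distributed couplings.

Write $\langle\cdot\rangle$ for the Gibbs average at $T=1/\beta$, and $s_N(T)$ for the mean entropy per spin. The local field $y_i(\sigma)$ is defined by the requirement that flipping spin $i$ costs energy $2\sigma_iy_i$. Set
$$F_N(h)=\frac1N\#\{i:|y_i(\sigma)|\le h\}.$$

### 2.2. Main results

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. For every system satisfying (2) there are $T_0,h_0>0$ such that, for $0<T\le T_0$:*

*(i) $\;cT^2/\tilde J\le\liminf_N s_N(T)\le\limsup_N s_N(T)\le CT^2/\tilde J$.*

*(ii) For $CT\le h\le h_0$, with probability tending to one over $g$ and a Gibbs sample $\sigma$,*
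$$ch^2/\tilde J\le F_N(h)\le Ch^2/\tilde J .$$

To describe the overlaps $R_{ll'}=\sigma^l\cdot\sigma^{l'}/N$ between replicas, we add to $-\beta\mathcal H$ the perturbation
$$U_N(\sigma)+N^{1/3}\sum_{p\ge0}2^{-p}x_pH_p(\sigma).\tag{3}$$
Here $H_0=N^{1/3}\bar m$, and $H_p=N^{-p/2}\sum g_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p}$ for $p\geq1$, with fresh Gaussians. The function $U_N$ is deterministic and changes by $o(1)$, uniformly, under a single flip. It may be taken to be zero and is needed only in Appendix C.

The parameters $x_p\in[1,2]$ are chosen, depending on $N$ and $T$, so that
$$E\big\langle|H_p-E\langle H_p\rangle|\big\rangle=o(N^{1/3})\quad\text{for every }p.\tag{4}$$
This is possible by [17, section 3.2], whose convexity argument also applies to $p=0$. With $U_N=0$ the perturbation changes $E\log Z$ by $O(N^{2/3})$.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. For every system satisfying (2) there are $T_0,\delta_0,C_1>0$ such that the statements below hold for $0<T\le T_0$ and $T^2/\tilde J\le\delta\le\delta_0$. Let $\zeta$ be the limit, along any subsequence, of the law of $R_{12}$ in the perturbed model.*

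*(i) $\;cT/\sqrt{\tilde J\delta}\le\zeta([0,1-\delta])\le CT/\sqrt{\tilde J\delta}$.*

*(ii) The largest point $q_{\rm EA}$ of the support of $\zeta$ satisfies $cT^2/\tilde J\le1-q_{\rm EA}\le CT^2/\tilde J$.*

*(iii) For every $k\ge1$ and closed interval $I\subset[1-\delta,1]$, along the same subsequence,*
$$\limsup_N\max_{|A|=k}E\big\langle\mathbf 1\{R_{12}\in I,\ \sigma_j^1\ne\sigma_j^2\text{ for all }j\in A\}\big\rangle\le\zeta(I)\,C_1\delta\,(C_1\delta^c)^{k-1}.$$

By (i), the number of points in the support of $\zeta$ grows at least like $\log(1/T)$. Hence no fixed number of steps of replica symmetry breaking is adequate, even when the sparse part is a strong ferromagnet.

Two replicas with overlap $1-\delta$ differ at $\delta N/2$ sites. By (2) and the cases $k=1,2$ of (iii), the proportion of these sites having a differing neighbour vanishes as $\delta\to0$.

The threshold $T_0$ must depend on the sparse part. Binding the spins rigidly into groups of $k$ gives an SK model of $N/k$ spins, whose entropy per original spin is of order $T^2/(k^2\tilde J)$.

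From now on we rescale energies so that $\tilde J=1$. The letters $c,C$ denote absolute positive constants, while $c_1,C_1,\delta_0,\delta_1,\dots$ may depend on the function $\chi$. Their values may change between lines. None depends on $T$ or on the mesh $\eta$ introduced next, and $T$ is always small in terms of them.

## 3. Cavity method and exact analysis

### 3.1. The auxiliary process

We work with the perturbed model along a subsequence. By Talagrand's positivity principle [17], $\zeta$ is supported on $[0,1]$. Partition $[0,1]$ into intervals of length at most $\eta$, whose interior endpoints are not atoms of $\zeta$. Let $[q]$ be the left endpoint of the interval containing $q$, and let $\zeta_\eta$ be the law of $[q]$ under $\zeta$. Its atoms $q_0<\dots<q_r$ are called *levels*. For $t\in[0,1]$ write
$$\mu(t)=\beta\zeta_\eta([0,t]),\qquad\delta=1-t,\qquad\ell=\sqrt\delta+T,$$
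and similarly $\delta',\ell'$ for a time $t'$. We write $d\mu$ for the measure $\beta\zeta_\eta$.

Let $\Lambda$ be a finite set, $B=(B_j)_{j\in\Lambda}$ independent Brownian motions, and $\omega_0,\dots,\omega_r$ independent uniform variables. The filtration $\mathcal F_t$ is generated by $B$ up to time $t$, by $\omega_0$, and by those $\omega_k$ with $q_k\le t$. Let $w$ be a probability vector on $\{\pm1\}^\Lambda$ which is a function of the $\omega_k$. For non-empty $A\subset\{\pm1\}^\Lambda$ define
$$V_1^A=T\log\sum_{\sigma\in A}w(\sigma)e^{\beta\sigma\cdot B(1)},\qquad V_t^A=\frac1{\mu(t)}\log E\big[e^{\mu(t)V_{t'}^A}\mid\mathcal F_t\big],\tag{5}$$
whenever $\mu$ is constant on $[t,t')$. When $\mu(t)=0$ the recursion is a conditional expectation.

Let $\mathbb P^A$ be the law of $(B,\omega,\sigma)$ whose full density, and whose density on $\mathcal F_t$, are respectively
$$\mathbf 1_A(\sigma)w(\sigma)\,e^{\beta\sigma\cdot B(1)-\int_{[0,1]}V^A d\mu},\qquad e^{\mu(t)V_t^A-\int_{[0,t]}V^Ad\mu}.\tag{6}$$
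We omit $A$ when it is the whole cube, and write $\mathbb E$ for expectation under $\mathbb P$. Put
$$p_t(A)=\mathbb P(\sigma\in A\mid\mathcal F_t),\qquad\hat p_t(A)=e^{\mu(t)(V_t^A-V_t)}\le1 .$$
Dividing the densities gives the identity of measures
$$\mathbb P(\,\cdot\,;\sigma\in A\mid\mathcal F_t)=\hat p_t(A)\,e^{-\int_{(t,1]}(V-V^A)d\mu}\;\mathbb P^A(\,\cdot\mid\mathcal F_t).\tag{7}$$
In particular $p_t(A)\le\hat p_t(A)$. Three more elementary properties will be used.

- The recursion (5) is monotone. It is additive over terminal values that depend on independent sets of variables.
- The set function $\hat p_t$ is subadditive. This follows by backward induction from $(a+b)^\lambda\le a^\lambda+b^\lambda$ for $0\le\lambda\le1$, since $\mu$ is non-decreasing.
- For $t\ge s$, the process $e^{\mu(s)(V_t^A-V_t)}$ is a $\mathbb P$-supermartingale, by Hölder's inequality at each step.

**Proposition 3.** *Choose a site $i$ uniformly and pass to a further subsequence. For each partition there is an auxiliary process in which $\omega_0$ also determines $\Lambda=\{i\}\cup\partial i$, a number $K\ge|\Lambda|$, and fields $\theta_a\in[-K,K]$ for $a\in\{\pm1\}^{\partial i}$. It satisfies $\mathbb P(K>K')\le\chi(K')$ and has the following properties.*

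*(a) We have $w(+,a)=e^{2\beta\theta_a}w(-,a)$. Flipping any one spin changes $w$ by a factor of at most $e^{2\beta K}$.*

*(b) Fix $n$ and condition on the rounded overlaps of $n$ replicas. Take $n$ copies of $\mathbb P$ such that copies $l,l'$ coincide up to time $[R_{ll'}]$ and are conditionally independent afterwards. Their spins at $i$ have the limiting law of $(\sigma_i^l)_{l\le n}$, up to a total variation error that tends to zero with $\eta$, uniformly in the conditioning.*

*(c) As $\eta\to0$, the $\mathbb P$-law of $y=\theta_{\sigma_{\partial i}}+B_i(1)$ converges weakly to the limiting law of $y_i$.*

*A representation as in (b) also holds for the spins in any deterministic sequence of sets $\Lambda$ of fixed size.*

The proof is in Appendix A. The unknown function $w$ contains all the influence of the sparse network, and we use nothing about it beyond (a).

### 3.2. Self-consistency and stability

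Let $\Omega(m)$ be the entropy of a spin with mean $m$, and define
$$m_t=\mathbb E[\sigma_i\mid\mathcal F_t],\quad u(t)=\mathbb E(1-m_t^2),\quad S(t)=\mathbb E\,\Omega(m_t),\quad F(h)=\mathbb P(|y|\le h).\tag{8}$$
Both $u$ and $S$ are non-increasing.

Suppose that $n$ spins have the same conditional mean $m$ given some $\sigma$-field. Encoding first their sum and then their arrangement, and using the concavity of $\Omega$, gives
$$\text{joint entropy}\le n\,E\,\Omega(m)+\log(n+1).\tag{9}$$

**Proposition 4.** *If $\eta$ is small enough, depending on $T$, then $\mu(t)\le2/(1-t^2)$ for all $t<1$. Moreover, at every level $t$,*
$$|u(t)-\delta|\le T^4,\qquad\mu(t)^2\delta^2\le8S(t)+T^4.\tag{10}$$

*Proof.* Gaussian integration by parts gives
$$\tfrac12\beta N(1-E\langle R_{12}^2\rangle)=E\langle H_D\rangle\le E\max H_D\le N\sqrt{\log2}.$$
Thus $\int_0^1t\mu(t)\,dt\le1$ for small $\eta$, and the first claim follows by monotonicity. The bound on $u$ is Proposition 3(b) with $n=2$, since the site average of $\sigma_i^1\sigma_i^2$ is $R_{12}$.

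For the last bound take $n=2k$ replicas. Let $\mathcal E$ be the event that all their rounded overlaps equal $t$, where overlaps in $[-\eta,0)$ are rounded to $0$. The rounded overlaps are those of a Ruelle cascade (Appendix A), so $\mathcal E$ has positive limiting probability. Extend $H_D$ to real vectors; its covariance is $(v\cdot v')^2/2N+O(1)$. Set
$$Q=\sum_{l=1}^kH_D(\sigma^{2l-1}-\sigma^{2l}).$$
Integration by parts gives, in the limit,
$$\frac{E[Q\mid\mathcal E]}{kN}=\frac\beta2\,E\Big[\sum_{l\le n}(R_{1l}-R_{2l})^2-n(R_{1,n+1}-R_{2,n+1})^2\,\Big|\,\mathcal E\Big].$$
The sum is at least $2\delta^2-O(\eta)$, where implied constants may depend on $n$ and $T$. By ultrametricity the last square is at most $(R_{1,n+1}-t)_+^2+(R_{2,n+1}-t)_+^2$. The Ghirlanda–Guerra identities (A.1) give
$$nE[(R_{1,n+1}-t)_+^2\mid\mathcal E]\le(1-T\mu(t))\delta^2+O(\eta).$$
Hence $E[Q\mid\mathcal E]\ge kN(\mu(t)\delta^2-O(\eta))$.

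For a fixed $n$-tuple in $\mathcal E$, the variance of $Q$ is at most $v=N(2k\delta^2+O(\eta))$. Let $\nu$ be the law of the tuple given $\mathcal E$, averaged over the disorder, and let $H(\nu)$ be its entropy. Bounding the Gibbs weights by one gives
$$E[e^{\lambda Q}\nu(\sigma^1,\dots,\sigma^n)\mid\mathcal E]\le e^{\lambda^2v/2}/\Pr(\mathcal E).$$
Jensen's inequality and optimisation in $\lambda$ yield $E[Q\mid\mathcal E]\le\sqrt{2v(H(\nu)+O(1))}$.

By subadditivity over sites, concavity of entropy, Proposition 3(b) and (9),
$$H(\nu)\le N\big(nS(t)+\log(n+1)+o(1)\big).$$
For $\delta\ge T^3$ these bounds combine to
$$\mu(t)^2\delta^2\le8S(t)+8n^{-1}\log(n+1)+o(1)\qquad(\eta\to0).$$
Choose $n$ large and then $\eta$ small. For $\delta<T^3$ the claim follows from $\mu\le\beta$. ∎

## 4. Comparison with a free spin

### 4.1. The free spin

A *free spin* is the auxiliary process with one site and $w(\pm)\propto e^{\pm\beta\theta}$. With $X_t=\theta+B(t)$ we have $V_t=\Phi(t,X_t)$ up to a constant. Here $\Phi$ solves the Parisi recursion with $\Phi(1,x)=T\log2\cosh\beta x$. It is even in $x$, with $|\Phi'|\le1$ and $0\le\Phi''\le\beta$. Under $\mathbb P$, the process $X$ is a Brownian motion with drift $\mu\Phi'$, and $m_t=\Phi'(t,X_t)$.

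A *mixture* is obtained by starting $X$ at a time $s$ from a symmetric sub-probability measure on $[-x_*,x_*]$. We write $P(t,x)$ for its density and $P(t)=P(t,0)$. Its observables (8), with $y=X_1$, are $\bar u,\bar S,\bar F$. The subscript $0$, as in $P_0$ and $\bar u_0$, refers to the start $X_0=0$.

**Lemma 5.** *Let $s<t<t'\le1$, $\tau=t'-t$ and $M=\mu(t'-)$.*

*(a) $\;P(t)\,e^{-2\mu(t)|x|-x^2/(2(t-s))}\le P(t,x)\le P(t)\,e^{(\mu(t)+x_*/(t-s))|x|}$.*

*(b) $\;P(t')\ge P(t)\,e^{-5M\sqrt\tau-2M^2\tau-\tau/(2(t-s))}$, and $P_0(t)\ge\frac13e^{-2\mu(t)-2\mu(t)^2}$.*

*(c) Start from $X_t=x$, where $t=0$ is allowed. Each value of the spin has probability at least $\frac12e^{-2M|x|-|x|/\sqrt\tau-x^2/(2\tau)}$. For $v\ge t'$, the mean of any even non-negative function of $X_v$ is at least $e^{-M|x|-x^2/(2\tau)}$ times its mean from $X_t=0$.*

*(d) Suppose that $\ell^2\le4(t-s)$. If $\mu(t)\sqrt\delta\ge1$ and $\mu(t+\delta/2)\le2\mu(t)$, then $\bar u(t)\ge cP(t)/\mu(t)$.*

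*(e) Suppose that $\ell^2\le4(t-s)$. If $\mu(v)\sqrt{1-v}\le G$ for all $v\ge t$, then $\bar u(t)\ge c_GP(t)\ell$, with $c_G>0$ depending only on $G$.*

These estimates are proved in Appendix B.

### 4.2. An upper bound for arbitrary clusters

Say that $A,A'\subset\{\pm1\}^\Lambda$ are *opposed at $k$ sites* if, at each of these sites, all configurations in $A$ take one value and all those in $A'$ take the other. Define $Y_t=(V_t^A-V_t^{A'})/2$ and
$$\Theta_t(A,A')=\sqrt{\hat p_t(A)\hat p_t(A')}\;e^{-\mu(t)|Y_t|/2}.$$
Thus $\Theta_t$ is the smaller of the two values $\hat p_t$ to the power $3/4$, times the larger to the power $1/4$.

**Lemma 6.** *Let $w$ be any positive weight function, and let $A,A'$ be opposed at $k\ge1$ sites. For $t>0$ with $\mu(t)>0$, and for $z\ge0$,*
$$\mathbb E\big[\Theta_t\mathbf 1\{|Y_t|\ge z\}\mid\mathcal F_0\big]\le\frac{4P_0(t)}{\mu(t)}\exp\Big(-\frac{\mu(t)z}2-\frac{k-1}2\int_0^t\mu(v)^2dv\Big).\tag{11}$$

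*Proof.* Condition on $\mathcal F_0$. Let $j$ be one of the $k$ sites, and suppose that $\sigma_j=+1$ on $A$. By additivity,
$$V_v^A=B_j(v)+\tfrac12\int_v^1\mu+W_v,\qquad V_v^{A'}=-B_j(v)+\tfrac12\int_v^1\mu+W'_v,$$
where $W,W'$ obey the recursion (5) and do not depend on $B_j$. We claim that, for $v\ge q_0$,
$$V_v\ge\Gamma_v(B_j(v);W_v,W'_v),\qquad\Gamma_v(x;\xi,\xi')=\frac{\xi+\xi'}2+\Phi\Big(v,x+\frac{\xi-\xi'}2\Big).\tag{12}$$

At $v=1$ the right side is $V_1^{A\cup A'}\le V_1$. The function $\Gamma_v$ is obtained from $\Gamma_1$ by running (5) in $B_j$ alone, with $\xi,\xi'$ frozen. Hence, for $0<\lambda\le\mu(v)$, the quantity $e^{\lambda\Gamma_v}$ is an iterated weighted $L^p$ norm of the vector $(e^{\lambda\xi},e^{\lambda\xi'})$. All exponents are at least one, so it is convex in that vector.

Suppose that (12) holds at $v'$ and that $\mu=\lambda$ on $[v,v')$. Average $e^{\lambda\Gamma_{v'}}$ first over the new variables other than $B_j$. Jensen's inequality bounds the result below by the same expression with $W_v,W'_v$ in place of $W_{v'},W'_{v'}$. Averaging over $B_j$ then gives (12) at $v$.

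Let $D=\exp(\mu(t)W_t-\int_{[0,t]}Wd\mu)$, and define $D'$ from $W'$ in the same way. By (6) and (12), for any $f\ge0$,
$$\mathbb E\big[\sqrt{\hat p_t(A)\hat p_t(A')}\,f(Y_t)\big]\le e^{\frac12\mu(t)\int_t^1\mu}\;E\Big[\sqrt{DD'}\,e^{-\int_{[0,t]}\Phi(v,Y_v)d\mu(v)}f(Y_t)\Big].$$

Now condition on everything except $B_j$. Then $Y_v=B_j(v)+o_v$, where the offsets $o_v=(W_v-W'_v)/2$ are fixed. Only their values at $t$ and at the levels matter.

Consider the density of $Y_t$ at $x$, weighted by $e^{-\int\Phi\,d\mu}$. By Prékopa's theorem [22] it is jointly log-concave in $x$ and the offsets. It is also jointly even, so it is largest when all of them vanish; this is a form of Anderson's inequality [23]. By (6), its value there is $P_0(t)e^{-\mu(t)\Phi(t,0)}$. Since $\Phi(t,0)\ge\frac12\int_t^1\mu$, the last display is at most
$$P_0(t)\,E\sqrt{DD'}\int f(x)\,dx.$$

Each of the other $k-1$ opposed sites contributes factors $\exp(\pm\int_0^t\mu\,dB-\frac12\int_0^t\mu^2)$ to $D$ and $D'$, with opposite signs. The remaining factors are probability densities. Therefore
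$$E\sqrt{DD'}\le\exp\Big(-\frac{k-1}2\int_0^t\mu^2\Big).$$
Taking $f(x)=e^{-\mu(t)|x|/2}\mathbf 1\{|x|\ge z\}$ proves (11). ∎

Write $\pm$ for the sets $\{\sigma_i=\pm1\}$. We have $1-m_t^2\le C\Omega(m_t)$, $\;\Omega(m_t)\le C\min_\pm p_t(\pm)^{3/4}$ and $\max_\pm\hat p_t(\pm)\ge\frac12$. Hence
$$\Omega(m_t)\le C\,\Theta_t(+,-),\qquad u(t)+S(t)\le CP_0(t)/\mu(t).\tag{13}$$

### 4.3. A lower bound from pinned neighbours

**Lemma 7.** *For $t\ge\frac12$, $\;u(t)\ge c_1\bar u_0(t)$.*

*Proof.* Choose $K'$ with $\chi(K')\le\frac12$, and condition on a value of $\omega_0$ with $K\le K'$. Fix $a$ and let $A=\{\sigma_{\partial i}=a\}$. By Proposition 3(a), under $\mathbb P^A$ the pair $(\theta_a+B_i,\sigma_i)$ is a free spin independent of all other variables. The same proposition gives
$$e^{\beta V_1}\le e^{\beta V_1^A}\prod_{j\in\partial i}\big(1+e^{-2\beta(a_jB_j(1)-K')}\big).$$
The logarithm of the right side is a sum of independent terms. By monotonicity and additivity,
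$$V_v-V_v^A\le\sum_{j\in\partial i}\Delta(v,a_jB_j(v)-K'),\qquad\Delta(v,x)=\Phi(v,x)-x-\tfrac12\int_v^1\mu .$$
By (7), $\mathbb P$ dominates $\mathbb P^A$ multiplied by
$$\prod_{j\in\partial i}\exp\Big(-\int_{[0,1]}\Delta(v,a_jB_j(v)-K')\,d\mu(v)\Big).$$
Under $\mathbb P^A$ these factors are independent of each other and of site $i$. Applying (7) to a free spin shows that the mean of each is the probability that a free spin started at $-K'$ equals $+1$. This is at least $c_1$, by Lemma 5(c) and $\mu(\frac12)\le3$.

Now $u(t)$ is the minimum of $\mathbb E(\sigma_i-f)^2$ over $\mathcal F_t$-measurable $f$. The conditional contribution to it is therefore at least $c_1$ times its value for a free spin started at $\theta_a$. The second part of Lemma 5(c), on $[0,\frac12]$, replaces $\theta_a$ by $0$. ∎

## 5. Low temperature solutions

### 5.1. Bounds with system-dependent constants

**Proposition 8.** *There are $0<G_-\le1\le G_+$ and $\delta_1>0$, depending only on $\chi$, such that*
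$$\mu(t)\le\frac{G_+}{\sqrt\delta}\quad(t<1),\qquad P_0(t)\le C_1\ell\quad(\tfrac12\le t\le q_r),\qquad\mu(t)\ge\frac{G_-}{\ell}\quad(\delta\le\delta_1).$$

*Proof. First bound.* The maximum of $\mu(t)\sqrt\delta$ is attained at a level $t$. Since $\mu(\frac12)\le3$, we may assume that $t\ge\frac12$ and that the maximum exceeds one. Then $\delta\ge T^2$ and $\mu(t+\delta/2)\le\sqrt2\,\mu(t)$. By (13) and Lemmas 5(d) and 7, we have $S(t)\le C_1u(t)$. Now (10) gives $\mu(t)^2\delta^2\le C_1\delta$, as required. Since $\mu(q_r)=\beta$, it follows that $1-q_r\le G_+^2T^2$.

*Second bound.* Let $t'$ be the first level at or after $t$. The function $\mu$ is constant on $[t,t')$, so Lemma 5(b) gives $P_0(t')\ge c_1P_0(t)$. By Lemmas 5(e) and 7, and (10),
$$c_1P_0(t')\ell'\le u(t')\le\ell'^2.$$
Thus $P_0(t)\le C_1\ell'\le C_1\ell$.

*Third bound.* Put $t_n=1-4^{-n}$ and $\pi_n=2^nP_0(t_n)$. We first show by induction that $\pi_n\ge c_1$ whenever $n\ge1$ and $2^{-n}\ge T$. Lemma 5(b) and $\mu(\frac34)\le5$ give $\pi_1\ge c$.

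If $2^{-n}\mu(t_{n+1})\le1/20$, Lemma 5(b) gives $\pi_{n+1}\ge2e^{-0.38}\pi_n\ge\pi_n$.

Otherwise, let $t$ be the last level at or before $t_{n+1}$. If $t<\frac12$, then $\mu(t_{n+1})\le3$ and $P_0(t_{n+1})\ge c$. If $t\ge\frac12$, then Lemma 5(b), (13) and (10) give
$$P_0(t_{n+1})\ge c_1P_0(t)\ge c_1\mu(t)u(t)\ge c_12^{-n}.$$
This case does not use the induction hypothesis, so no constants accumulate.

Now let $G_+^2T^2\le\delta\le\delta_1$, and let $n\ge1$ be least with $\mu(t)\le2^n$. If $t_n<t$, Lemma 5(b) gives $P_0(t)\ge c_12^{-n}$. The second bound then gives $2^{-n}\le C_1\sqrt\delta$, which is immediate if $t_n\ge t$. For small $\delta_1$ this forces $n\ge2$, so $\mu(t)>2^{n-1}\ge c_1/\sqrt\delta$. Monotonicity of $\mu$ covers $\delta<G_+^2T^2$. ∎

Consequently, for $t\le q_r$ and $\delta\le\delta_1$,
$$\frac{P_0(t)}{\mu(t)}\le C_1\ell^2,\qquad\exp\Big(-\frac12\int_0^t\mu^2\Big)\le C_1\ell^{G_-^2/2}.\tag{14}$$
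In view of (11), each additional spin in an undecided cluster costs a power of $\ell$.

### 5.2. Decoupling of the sparse network

**Proposition 9.** *For every $\varepsilon>0$ and every sufficiently large $L$, there is $d_0>0$ such that the following holds for $T^2\le d\le d_0$. There is a mixture of free spins, with $s=1-Ld$ and $x_*=2L^{3/4}\sqrt d$, for which*
$$|u(t)-\bar u(t)|+|S(t)-\bar S(t)|+|F(h)-\bar F(h)|\le\varepsilon d\tag{15}$$
*for all $t>s$ and $h\le\sqrt{Ld}$. The choices of $L$ and $d_0$ may depend on $\chi$, but not on $T$.*

*Proof.* Take $L\ge G_+^2$ and $Ld_0\le\delta_1$. Then $s\le q_r$ and $G_-/2\le\mu(s)\sqrt{Ld}\le G_+$. Below, $\hat p$, $\Theta$ and $Y=(V^+-V^-)/2$ are evaluated at time $s$.

*Step 1: a common bound.* Given $\mathcal F_s$, the contributions to $u(t)$ and $S(t)$ are at most $C\,\Theta(+,-)$, by concavity and (13). We show a similar bound for $F(h)$.

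When $|y|\le h$, each value of $\sigma_i$ has probability at least $\frac12e^{-2\beta h}$ given $\mathcal F_1$ and the neighbours. Hence, for either sign,
$$\mathbb P(|y|\le h\mid\mathcal F_1)\le\min\{1,2e^{2\beta h}p_1(\pm)\}\le2e^{2\mu(s)h}e^{\mu(s)(V_1^\pm-V_1)}.$$
The supermartingale property gives
$$\mathbb P(|y|\le h\mid\mathcal F_s)\le C_1\min_\pm\hat p(\pm)\le C_1\Theta(+,-).$$

*Step 2: the good event.* Fix a cutoff $K'$ and put
$$\kappa=2^{-K'}e^{-2G_+L^{1/4}},\qquad\Sigma=\sum_{a\ne b}\Theta\big((+,a),(-,b)\big).$$
Every pair in $\Sigma$ is opposed at two or more sites. By (11) and (14),
$$\mathbb E[\Sigma;K\le K']\le C_{K',L}\,d^{1+G_-^2/4}.\tag{16}$$
Let $\mathcal G\in\mathcal F_s$ be the event that $K\le K'$, $|Y|\le L^{3/4}\sqrt d$ and $\Sigma<\kappa^2/2$. By Step 1, (11) and (14), the contribution of its complement to the three observables is at most
$$C_1Ld\big(\chi(K')+e^{-G_-L^{1/4}/4}\big)+C\kappa^{-2}\,\mathbb E[\Sigma;K\le K'].\tag{17}$$

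*Step 3: on $\mathcal G$ the neighbours are frozen.* On this event both $\hat p(\pm)$ are at least $\frac12e^{-2G_+L^{1/4}}$. By subadditivity there are $a_\pm$ with $\hat p(\pm,a_\pm)\ge\kappa$. Since $\Sigma<\kappa$, they coincide; call the common value $a$. Pairing $(\pm,b)$ with $(\mp,a)$ gives
$$\sum_{\pm}\sum_{b\ne a}\hat p(\pm,b)^{3/4}\le\Sigma/\kappa\le\kappa/2.$$
This has two consequences.

First, $\alpha:=\mathbb P(\sigma_{\partial i}\ne a\mid\mathcal F_s)$ satisfies $\alpha^{3/4}\le\Sigma/\kappa$.

Second, $\hat p(\pm)/2\le\hat p(\pm,a)\le\hat p(\pm)$. Thus
$$X_s:=\theta_a+B_i(s)=\tfrac12\big(V_s^{(+,a)}-V_s^{(-,a)}\big)$$
is within $(\log2)/(2\mu(s))$ of $Y$. For large $L$ it lies in $[-x_*,x_*]$.

*Step 4: replacement.* Given $\mathcal F_s$, replace $\mathbb P$ on $\mathcal G$ by $\mathbb P^{\{\sigma_{\partial i}=a\}}$. Under the latter law, site $i$ is a free spin started at $X_s$. By (7), the two conditional laws share a component of mass $1-\alpha$.

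Probabilities and minimum mean square errors therefore differ by at most $C\alpha$. Conditional entropies of $\sigma_i$ differ by at most $C\alpha\log(e/\alpha)$, as is seen by revealing whether the common component was chosen. All three errors are at most $C\alpha^{3/4}\le C\Sigma/\kappa$, which is absorbed in (17).

Take the mixture to be the symmetrised law of $X_s$ on $\mathcal G$. Symmetrisation does not change the three observables. Finally choose $L$ large, then $K'$ large, then $d_0$ small. By (16), the bound (17) is then at most $\varepsilon d$. ∎

### 5.3. Bounds with absolute constants

**Proposition 10.** *There is $\delta_0>0$ such that, for $\delta\le\delta_0$ and $CT\le h\le\sqrt{\delta_0}$,*
$$\frac c\ell\le\mu(t)\le\frac C{\sqrt\delta},\qquad S(t)\le C\ell^2,\qquad ch^2\le F(h)\le Ch^2.$$
*Moreover, $cT^2\le1-q_r\le CT^2$.*

*Proof.* We use Proposition 9 with $\varepsilon$ a sufficiently small absolute multiple of $G_-$, and assume $T^2\le\varepsilon$. At the time $t=1-d$ we have $\mu(t)\ge G_-/(2\sqrt d)$ and $x_*/(t-s)\le4L^{-1/4}/\sqrt d$. For large $L$, Lemma 5(a) therefore gives
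$$P(t,x)\le P(t)e^{5\mu(t)|x|/4}.\tag{18}$$
Also, by $p_t\le\hat p_t$, a free spin at $X_t=x$ takes the sign opposite to $x$ with probability at most $e^{-2\mu(t)|x|}$.

*Step 1: the upper bound on $\mu$.* Let $\delta_2=d_0/G_+^2$. Suppose that $\delta\le\delta_2$ and $\mu(t)\sqrt\delta\ge1$. As long as $\mu(t+\delta/2)>2\mu(t)$, replace $t$ by $t+\delta/2$. This stops because $\mu\le\beta$. Then move back to the last level at or before $t$.

These moves do not decrease $\mu(t)\sqrt\delta$. They end at a level with $T^2\le\delta\le d_0$ and $\mu(t+\delta/2)\le2\mu(t)$. Take $d=\delta$ there. By (18) and Lemma 5(d),
$$\bar S(t)\le CP(t)\int e^{(5/4-3/2)\mu(t)|x|}dx\le CP(t)/\mu(t)\le C\bar u(t).$$
Now (15) and (10) give $S(t)\le C\delta$, and then $\mu(t)^2\delta\le C$. Hence there is an absolute $G_0\ge1$ with $\mu(t)\sqrt\delta\le G_0$ for all $\delta\le\delta_2$. In particular $1-q_r\le G_0^2T^2$.

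*Step 2: the observables at a level.* Call a level *small* if $T^2\le\delta\le\delta_2$, and take $d=\delta$. The total drift of a free spin after time $t$ is at most $2G_0\sqrt\delta$. For $X_t=x>0$, the probability that the spin is $-1$ is therefore at most
$$E\min(1,e^{-2\beta X_1})\le Ee^{-2X_1/\sqrt\delta}\le Ce^{-2x/\sqrt\delta}.$$
Thus $\Omega(\Phi'(t,x))\le C\exp(-\frac32\max(\mu(t),\delta^{-1/2})|x|)$.

Put $C_*=2G_0+3$. Given $X_t=x$, the probability that $|X_1|\le C_*\sqrt\delta$ is at least $3/4$ for $|x|\le\sqrt\delta$, and it has a Gaussian tail in $x/\sqrt\delta$. By (18) and Lemma 5(a,e), each of $\bar u(t)$, $\bar S(t)$ and $\bar F(C_*\sqrt\delta)$ lies between $cP(t)\sqrt\delta$ and $CP(t)\sqrt\delta$. With (10) and (15), this gives
$$P(t)\ge c\sqrt\delta,\qquad S(t)\le C\delta,\qquad c\delta\le F(C_*\sqrt\delta)\le C\delta.\tag{19}$$

*Step 3: the spacing of levels.* We claim that there is an absolute $c_0\in(0,1)$ such that, for a small level $t$ and any level $t'>t$,
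$$\mu(t'-)\sqrt\delta\le G_0\quad\Longrightarrow\quad\delta'\ge c_0\delta.\tag{20}$$
Use the mixture with $d=\delta$. Lemma 5(b,e) and (19) give $\bar u(t')\ge c\sqrt\delta\,\ell'$. By (10) and (15),
$$\delta'\ge c\sqrt\delta\,\ell'-2\varepsilon\delta.$$
Proposition 8 gives $\ell'\ge G_-/\mu(t'-)\ge G_-\sqrt\delta/G_0$. Our choice of $\varepsilon$ therefore makes the last term at most half the preceding one. So $\delta'\ge c\sqrt{\delta\delta'}$, which proves (20).

*Step 4: all scales.* By Proposition 8 there is $\delta_3>0$ such that, for small $T$, some level has $\delta_3\le\delta\le\delta_2$. The hypothesis of (20) holds for consecutive levels, and the last level has $\delta\le G_0^2T^2$. Hence for every $x\in[CT^2,\delta_3]$ there is a small level with $c_0x\le\delta\le x$. The bounds on $S$ and $F$ follow from (19) by monotonicity.

For the lower bound on $\mu(1-x)$, choose levels $t<t'$ with
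$$\delta'\in[x,x/c_0],\qquad\delta\in[2x/c_0^2,\,2x/c_0^3].$$
The conclusion of (20) fails for this pair. Therefore $\mu(1-x)\ge\mu(t')>G_0/\sqrt\delta\ge c/\sqrt x$. Monotonicity covers $x<CT^2$.

Finally, conditioning on the neighbours gives
$$u(q_r)\ge\mathbb E\cosh^{-2}(\beta y)\ge cF(CT)\ge cT^2 .$$
By (10), $1-q_r\ge cT^2$. ∎

### 5.4. Proofs of the theorems

*Proof of Theorem 2.* We have $\zeta([0,t])\le T\mu(t)\le\zeta([0,t+\eta])$ and $|q_{\rm EA}-q_r|\le\eta$. Letting $\eta\to0$ in Proposition 10 gives (i) and (ii).

For (iii), apply the last sentence of Proposition 3 to a maximising sequence of $k$-sets. Given $[R_{12}]=t$, the probability of disagreement at all $k$ sites is, up to $o(1)$,
$$\sum_{\sigma\in\{\pm1\}^k}\mathbb E\,p_t(\sigma)p_t(-\sigma)\le\sum_\sigma\mathbb E\,\Theta_t(\sigma,-\sigma).$$
If $w$ has zeros, approximate it by positive weights. Now apply (11) and (14), in which Proposition 10 allows $G_-$ to be replaced by an absolute constant. Sum over the intervals of the partition that meet $I$, and let $\eta\to0$. ∎

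*Proof of Theorem 1.* We first treat the perturbed model. Propositions 3(c) and 10 show that every limit point of $E\langle F_N(h)\rangle$ lies between $ch^2$ and $Ch^2$.

The entropy of a measure is at least the sum of the entropies of its single spins given all the others. The perturbation contributes $o(1)$ to a typical local field (Appendix A). The entropy per spin is therefore at least
$$\frac1N\sum_iE\langle\Omega(\tanh\beta y_i)\rangle-o(1)\ge cE\langle F_N(CT)\rangle-o(1)\ge cT^2-o(1).$$

For the upper bound, choose $t=1-CT^2$ with $x:=T\mu(t)\le\frac12$. Group $n$ replicas into clusters by the relation $[R_{ll'}]>t$. By (A.1), if $l$ replicas form $j$ clusters, the next starts a new one with probability $jx/l$. The mean number of clusters is thus at most $2\sqrt n$.

Replicas in one cluster share $\mathcal F_t$. We bound the joint entropy of the $n$ replicas by conditioning on their rounded overlaps, at a cost $O(1)$, and using subadditivity over sites. Proposition 3(b) and (9), applied to each cluster, then bound the entropy per spin of one replica by
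$$S(t)+2n^{-1/2}\log(n+1)+o(1).$$
Since $S(t)\le CT^2$, the upper bound follows on letting $\eta\to0$ and then $n\to\infty$.

Appendix C removes the perturbation and turns the bounds on the mean of $F_N$ into bounds in probability. ∎

## 6. Conclusion

Under condition (2), Gaussian dense couplings of any positive variance control the low temperature excitations of a composite system. The sparse couplings can affect the temperature at which this regime begins. Within it, soft spins have frozen neighbours and obey the single-site equations of the dense model to leading order.

For the linear mixing of [8], the dense variance is $(1-\gamma)^2\tilde J$. The entropy is therefore of order $T^2/((1-\gamma)^2\tilde J)$ as $T\to0$, for every mixing parameter $\gamma<1$. At $\gamma=1$ and zero field, isolated sites give a positive residual entropy, so the limits $T\to0$ and $\gamma\to1$ do not commute. Our thresholds depend only on $\tilde J$ and $\chi$, so the bounds hold uniformly through the percolation threshold.

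Several questions remain. We have not proved that $\tilde Js/T^2$ converges. Proposition 9 suggests that it tends, for every sparse part, to the value near $0.721$ computed in [6]. We have also not treated the ground state at finite $N$, or removed the perturbation from Theorem 2.

## Appendix A. Cavity calculation

We prove Proposition 3. The *type* of a site consists of its degree, $K_i$, and its fields $\theta_a$. Each $\theta_a$ is the sparse field on $i$ when $\sigma_{\partial i}=a$, plus $J_0b_iE\langle\bar m\rangle$. By (2), the type of a uniform site is tight. All estimates below are uniform over sites with bounded $K_i$.

**Deleting couplings.** Let $\langle\cdot\rangle_c$ be the Gibbs average after deleting every Gaussian term, dense or perturbative, that contains a site of $\Lambda$. The spins in $\Lambda$ and their sparse couplings are retained. The deleted exponent is
$$\beta\sum_{j\in\Lambda}\sigma_jz_j(\sigma)+\text{terms of variance }o(1).$$
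The $z_j$ are independent Gaussian fields with covariance $R_{ll'}+o(1)$, and they are independent of $\langle\cdot\rangle_c$.

Let $v$ bound the variance of the deleted exponent. Jensen's inequality gives $E\langle f\rangle_c\le e^{v/2}E\langle f\rangle$ for every $f\ge0$ not involving the deleted variables. Hence (4) persists under $\langle\cdot\rangle_c$, for the retained part of $H_p$ and with the same centring constants. For $p=0$ this says that $\bar m$ concentrates.

For $p\ge1$, integrate by parts against bounded functions of $n$ replicas and pass to a subsequential limit. This gives the Ghirlanda–Guerra identities in the form used in [19]. Conditionally on the type, and on the overlaps and spins $\sigma^l_\Lambda$ of the first $n$ replicas,
$$R_{1,n+1}\ \text{ has law }\ \frac1n\zeta+\frac1n\sum_{l=2}^n\delta_{R_{1l}}.\tag{A.1}$$
The same identities hold before the deletion.

**Hierarchical structure.** By (A.1) and [18], the overlaps are ultrametric. The rounded overlaps also satisfy the identities, so they are those of the Ruelle cascade with overlap law $\zeta_\eta$ [17, chapter 2].

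We recall the argument of [19] in the form needed. The position of replica $n+1$ in the rounded tree is determined in law by its probabilities of entering each existing subtree. By (A.1), these do not depend on the type or on the earlier spins. Iterating, the law of the type and the spins of finitely many replicas, given the whole rounded array, depends only on the tree that these replicas span.

Label the replicas by $\mathbb N^{r+1}$, the last coordinate enumerating replicas within a leaf. Their spins on $\Lambda$ then form an array that is independent of the cascade weights and invariant under automorphisms of the tree. By [20], such an array is a measurable function of independent uniform variables attached to the vertices along each path. Averaging over the last variable defines $w(\,\cdot\,;\omega_0,\dots,\omega_r)$.

The vector $w$ is the conditional law of $\sigma^1_\Lambda$ given the type, the rounded overlaps and the spins of all other replicas. Flipping one spin of $\sigma^1_\Lambda$ changes the overlaps by $O(1/N)$. It changes the cavity weight by a factor of at most $e^{2\beta K+o(1)}$. For site $i$ the factor is $e^{\pm2\beta\theta_a+o(1)}$ in probability, since $\bar m$ concentrates. This proves (a).

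**Restoring couplings.** Draw $m$ cavity replicas and resample among them with weights $e^{\beta\sigma_\Lambda\cdot z(\sigma)}$. These weights and their inverses have bounded moments. The resampled replicas and their fields therefore approximate the true ones as $m\to\infty$, uniformly in $N$. For fixed $m$ the procedure is continuous in the overlaps, so it passes to the limit.

Now replace the off-diagonal covariances $R_{ll'}$ of the fields by $[R_{ll'}]$. These form a covariance matrix by ultrametricity. Let $f\ge0$ depend on the spins and rounded overlaps of $n$ resampled replicas. Along the linear interpolation of covariances, Gaussian integration by parts bounds the absolute derivative of $E\langle f\rangle$ by $2n^2\beta^2|\Lambda|\eta\,E\langle f\rangle$. The two expectations thus agree within a factor $e^{2n^2\beta^2|\Lambda|\eta}$. This error is multiplicative, so it survives conditioning on any value of the rounded overlaps.

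With rounded covariances, the fields are the endpoints of Brownian motions branching along the tree. We use the standard invariance of cascades under tilting [17, chapters 2 and 4]. It states that the law of the sampled tree is unchanged and that, given the tree, the variables on its branches follow the tilted kernels (6), independently after branching. Together with tightness of the type, this proves (b). Continuity in the covariances proves (c). Apart from (a) and (c), nothing above required $\Lambda$ to be a neighbourhood. ∎

## Appendix B. Calculation details for the free spin

We prove Lemma 5. Let $\varphi_\tau$ be the centred Gaussian density of variance $\tau$. By (6), the transition density from $(t,x)$ to $(t',x')$ is $\varphi_\tau(x'-x)e^{\psi(x,x')}$, where
$$e^{\psi(x,x')}=E\exp\Big(M\Phi(t',x')-\mu(t)\Phi(t,x)-\int_{(t,t')}\Phi(v,X_v)\,d\mu(v)\Big)$$
and $X$ is a Brownian bridge from $x$ to $x'$. Since $|\Phi'|\le1$,
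$$|\partial_x\psi|\le M,\qquad|\partial_{x'}\psi|\le2M.\tag{B.1}$$
Let $Z$ be a standard Gaussian. Normalisation and $Ee^{a|Z|}\le e^{a+a^2/2}$ give
$$\psi(0,0)\ge-2M\sqrt\tau-2M^2\tau.\tag{B.2}$$

*(a)* The lower bound follows from (B.1) on $[s,t]$, after averaging over opposite starting points.

For the upper bound, let $k(x_0,x)$ be the transition density from $s$ to $t$, multiplied by $e^{\mu(s)\Phi(s,x_0)-\mu(t)\Phi(t,x)}$. It is built from a Gaussian kernel by multiplications by even log-concave functions of $x$, alternating with Gaussian convolutions. We claim that, after elapsed time $\lambda$,
$$-\partial_x^2\log k\ge1/\lambda,\qquad|\partial_{x_0}\partial_x\log k|\le1/\lambda .$$
The multiplications preserve both bounds.

Under a convolution of variance $\lambda'$, let $\xi$ have density proportional to $k(x_0,\xi)\varphi_{\lambda'}(x-\xi)$. The Brascamp–Lieb inequality [24] gives $\operatorname{Var}\xi\le\lambda\lambda'/(\lambda+\lambda')$. The two new derivatives are
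$$\frac1{\lambda'}-\frac{\operatorname{Var}\xi}{\lambda'^2},\qquad\frac1{\lambda'}\operatorname{Cov}\big(\partial_{x_0}\log k(x_0,\xi),\xi\big).$$
The first is at least $1/(\lambda+\lambda')$, and the second has absolute value at most $1/(\lambda+\lambda')$. This proves the claim.

Since $k(0,\cdot)$ is even and log-concave, it follows that $k(x_0,x)\le k(x_0,0)e^{|x_0x|/(t-s)}$. Restoring the factor $e^{\mu(t)\Phi(t,x)}$ gives the upper bound.

*(b)* By (a) and (B.1),
$$P(t')\ge P(t)\,e^{\psi(0,0)}\,E\exp\Big(-3M\sqrt\tau|Z|-\frac{\tau Z^2}{2(t-s)}\Big).$$
Apply Jensen's inequality and (B.2). The bound on $P_0$ is (B.2) on $[0,t]$.

*(c)* By (B.1), any non-negative function $f$ of the spin and of the path from time $t'$ onwards satisfies
$$E_{t,x}f\ge e^{-M|x|-x^2/(2\tau)}E_{t,0}\big[e^{xX_{t'}/\tau}f\big].$$
For even $f$, symmetrisation replaces the last exponential by a hyperbolic cosine, which is at least one. For $f=\mathbf 1\{\sigma=\pm1\}$, use Jensen's inequality and
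$$E_{t,0}\big[|X_{t'}|\,\big|\,\sigma\big]=E_{t,0}|X_{t'}|\le\sqrt\tau+M\tau.$$

*(d)* Apply (c) with $t'=t+\delta/2$. It gives $1-\Phi'(t,x)^2\ge c$ for $|x|\le1/\mu(t)$. On this interval (a) gives $P(t,x)\ge cP(t)$.

*(e)* In the same way, $1-\Phi'(t,x)^2\ge c_G$ for $|x|\le\sqrt\delta$. The bound also holds for $|x|\le T/2$, since $\Phi''\le\beta$. It therefore holds for $|x|\le\ell/3$. Now use (a) and $\mu(t)\ell\le G+1$. ∎

## Appendix C. Removal of the perturbation

**Entropy.** Take $U_N=0$, and let $s'$ be the perturbed entropy per spin. For the unperturbed model, $f_N(T)=TN^{-1}E\log Z$ is convex with derivative $s_N(T)$. The perturbed Gibbs measure attains $f_N(T)$ in the Gibbs variational principle up to $o(1)$. Using it as a trial measure at another temperature $T'$ gives
$$(T'-T)s'\le f_N(T')-f_N(T)+o(1).$$
Hence $s_N(T/2)-o(1)\le s'\le s_N(2T)+o(1)$, which proves Theorem 1(i).

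**Local fields.** Choose a Lipschitz function $\psi$ with $\mathbf 1_{[-h/2,h/2]}\le\psi\le\mathbf 1_{[-h,h]}$, and put
$$\Psi(\sigma,g)=\frac1N\sum_i\psi(y_i).$$
In every perturbed model, the limit points of $E\langle\Psi\rangle$ lie in $[ch^2,Ch^2]$. Let $\mathsf P$ be the unperturbed joint law of $(\sigma,g)$.

Given $\sigma$, the density of $g$ is proportional to
$$\exp\big(-|g|^2/2+\beta H_D(\sigma)-\log Z(g)\big).$$
Since $\log Z$ is convex in $g$, this law is at least as log-concave as a standard Gaussian. It therefore satisfies the Gaussian Poincaré and concentration inequalities [24,25]. The function $\Psi$ is $O(N^{-1/2})$-Lipschitz in $g$. Writing $\bar\Psi(\sigma)=\mathsf E[\Psi\mid\sigma]$, we conclude that any fixed deviation of $\Psi$ from $\bar\Psi(\sigma)$ has conditional probability exponentially small in $N$.

Suppose that $\mathsf P(\Psi\le v)\ge\varepsilon$ along a subsequence. Let $\|g\|$ be the operator norm of the symmetric matrix $(g_{ij})$, and define the deterministic set
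$$\mathcal B=\big\{\sigma:\ \mathsf P(\Psi\le v,\ \|g\|\le3\sqrt N\mid\sigma)\ge\varepsilon/2\big\}.$$
Then $\mathsf P(\mathcal B)\ge\varepsilon/3$ for large $N$. For $\sigma\in\mathcal B$, concentration gives $\bar\Psi(\sigma)\le v+o(1)$. It also gives $\|g\|\le4\sqrt N$ with conditional probability $1-o(1)$.

The bound on $\bar\Psi$ extends to every $\sigma'$ within Hamming distance $o(N)$ of some $\sigma\in\mathcal B$, for two reasons.

- The two conditional laws of $g$ differ by a linear tilt of norm $o(\sqrt N)$. By the Poincaré inequality, this changes the mean of $\Psi(\sigma',\cdot)$ by $o(1)$.
- When $\|g\|\le4\sqrt N$, we have $\Psi(\sigma',g)-\Psi(\sigma,g)=o(1)$. Indeed, the dense fields change by $o(\sqrt N)$ in Euclidean norm, and by (2) the sparse fields change at only $o(N)$ sites.

Now use the perturbation (3) with $U_N=-N^{-1/6}\operatorname{dist}(\sigma,\mathcal B)$. Write $Z'$ for its partition function and $\mathsf P'$ for its joint law. Both $\log Z$ and its restriction $\log Z_{\mathcal B}$ concentrate on the scale $\sqrt N$. Since $\mathsf P(\mathcal B)\ge\varepsilon/3$,
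$$E\log Z'\ge E\log Z_{\mathcal B}-O(N^{2/3})\ge E\log Z-O(N^{2/3}).$$
Computing the relative entropy of the two Gibbs measures then gives
$$\mathrm{KL}(\mathsf P'\,\|\,\mathsf P)+N^{-1/6}\,\mathsf E'\operatorname{dist}(\sigma,\mathcal B)=O(N^{2/3}).$$
Thus under $\mathsf P'$ the configuration lies within $o(N)$ of $\mathcal B$ with high probability, and events of exponentially small $\mathsf P$-probability remain negligible. It follows that $\mathsf E'\Psi\le v+o(1)$, which forces $v\ge ch^2$.

The same argument applies to the event $\{\Psi\ge v\}$ and forces $v\le Ch^2$. Since $F_N(h/2)\le\Psi\le F_N(h)$, Theorem 1(ii) follows after adjusting the absolute constants. ∎
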